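\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\lo}{\underline{x}}
\newcommand{\hi}{\overline{x}}

\title{Short Proofs of the Limits of Limited Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bizzotto, Hinnosaar and Vigier characterize the pure-strategy equilibrium outcomes that can arise when a leader commits to one set from a family covering her action space. Action spaces are compact intervals, and payoffs are continuous and strictly quasi-concave in own action. We give short, self-contained proofs of their three theorems. One supremum argument handles both interval partitions and interval covers. For arbitrary covers, under their regularity conditions (a unique and interior Cournot outcome, externalities of one sign, and strategic complements or substitutes), a direct argument replaces their five auxiliary lemmas.
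\end{abstract}

\section{Introduction}

A player who moves first can often narrow her options without settling on one of them. \citet{BHV}, henceforth BHV, model this by letting a leader choose a set of actions from a given family, called the commitment structure. She then plays a simultaneous game against a follower, using only actions from that set. BHV ask which outcomes can arise as the family varies.

One of their examples shows the kind of reasoning we use. Two symmetric firms choose quantities in $[0,5/3]$, and a firm producing $x$ against $y$ earns $x(1-y)-3x^2/5$. The Cournot quantity is $5/11$. If the follower expects a quantity $x<5/11$, the leader gains by producing anything strictly between $x$ and $(5+7x)/18$. This upper end is never below $5/18$. So after choosing a set that contains some $z<5/18$, the leader cannot be expected to produce less than $z$. That set is therefore worth at least as much to her as a full commitment to $z$. In the limit, no commitment structure leaves her with less than a full commitment to $5/18$ would. The structure consisting of $[0,5/18]$ and $\{0\}\cup(5/18,5/3]$ attains this bound.

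BHV's main results describe the outcomes generated by interval partitions (Theorem~\ref{t1}) and, under three regularity conditions, by arbitrary families (Theorem~\ref{t3}). A further result covers intervals that may overlap (Theorem~\ref{t2}). We prove all three with their original hypotheses and conclusions, and assume none of BHV's lemmas.

For Theorem~\ref{t1}, the task is to find a suitable Cournot action. BHV suppose that there is none and recursively build a sequence of Cournot actions and intervals. They show that the sequence cannot stop, and then use uniform continuity to show that it must. We write the Cournot action down: it is the supremum of the actions, played in some subgame, that the leader has no wish to lower. The same point yields Theorem~\ref{t2}, whose original proof was already short.

For Theorem~\ref{t3}, BHV use five auxiliary lemmas, a corollary of Theorem~\ref{t1}, and a separate argument for a degenerate case. We locate the threshold action, which is $5/18$ in the example, by minimizing the upper end of the leader's range of profitable deviations. Each direction then takes one chain of inequalities. In particular, we never need to know where the leader's full-commitment payoff is increasing.

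Commitment to sets of actions has been studied both with given options, as in \citet{Spence}, and with freely chosen restrictions, as in \citet{BHR}. The only earlier proofs of the three theorems that we know of are BHV's, and we borrow from them as follows. Our two lemmas restate their Lemmas 1 and 2, the second of which they trace to Bade, Haeringer and Renou. The constructions for the \emph{if} parts of Theorems~\ref{t1} and~\ref{t2} are theirs, and the one for Theorem~\ref{t3} is a variant of their three-set partition. The elementary comparisons in Appendix~\ref{A3} also underlie their Lemmas C.4 and C.5.

Finally, obtaining a fixed point as the supremum of the points that a map moves upward is a classical device; see \citet{Tarski} and \citet{MR}. Here we apply it to the set of actions played in the subgames of an equilibrium.

\section{The Model}

\subsection{Setup}

The leader's actions form an interval $\X=[\lo,\hi]$, and the follower's form a compact interval $\Y$. Their payoffs $u(x,y)$ and $v(y,x)$ are continuous, and each is strictly quasi-concave in its first argument. A \emph{commitment structure} is a family $K$ of non-empty sets whose union is $\X$.

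In the game $G(K)$, the leader first chooses $A\in K$, and the follower sees this choice. The two then simultaneously choose $x\in A$ and $y\in\Y$. \emph{Equilibrium} means subgame perfect equilibrium in pure strategies.

\subsection{Definitions and Notation}

Let $R_F(x)$ be the follower's unique best response to $x$, and put
\[
w(z,x):=u\big(z,R_F(x)\big),\qquad U(x):=w(x,x),\qquad
\phi(x):=\operatorname*{arg\,max}_{z\in\X}w(z,x).
\]
Thus $w(z,x)$ is the leader's payoff from playing $z$ when she is expected to play $x$. All four functions are continuous, because a unique maximizer of a continuous function over a fixed compact set varies continuously with the parameter. By strict quasi-concavity, $w(\cdot,x)$ is strictly increasing to the left of $\phi(x)$ and strictly decreasing to its right. The \emph{Cournot actions}, which are the leader's equilibrium actions in $G(\{\X\})$, are the fixed points of $\phi$.

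Say that $K$ \emph{implements} $x^*$ if the leader plays $x^*$ on the path of some equilibrium of $G(K)$. The outcome is then $(x^*,R_F(x^*))$, so it suffices to characterize the leader's actions. An action is \emph{plausible} if some $K$ implements it, \emph{I-plausible} if some $K$ made of intervals does, and \emph{simply plausible} if some partition of $\X$ into intervals does. By \emph{reflection} we mean relabeling each action $x$ of the leader as $-x$, which preserves these three notions.

\section{Preliminaries}

\begin{definition}
An action $b$ is \emph{stable} in $A\subseteq\X$ if $b\in A$ and $w(z,b)\le U(b)$ for all $z\in A$.
\end{definition}

The pure Nash equilibria that follow the choice of $A$ are the pairs $(b,R_F(b))$ with $b$ stable in $A$, and such a pair pays the leader $U(b)$. An equilibrium of $G(K)$ consists of one such pair for each $A\in K$, together with a choice of $A$ that pays the leader most. This proves the following lemma.

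\begin{lemma}\label{l1}
A commitment structure $K$ implements $x^*$ if and only if $x^*$ is stable in some member of $K$, and every member of $K$ has a stable action $b$ with $U(b)\le U(x^*)$.
\end{lemma}

\section{Simple Commitment Structures}\label{S1}

This section treats partitions into intervals; the remaining proofs are in Appendix~\ref{A1}. In an interval, an action is stable exactly when there is no room to move toward the best response.

\begin{lemma}\label{l2}
An element $b$ of an interval $A$ is stable in $A$ if and only if $\big(\phi(b)-b\big)(z-b)\le0$ for all $z\in A$.
\end{lemma}

\begin{theorem}[BHV]\label{t1}
An action $x^*$ is simply plausible if and only if some Cournot action $c$ satisfies
\[
U(c)\le U(x^*)\qquad\text{and}\qquad\big(\phi(x^*)-x^*\big)(c-x^*)\ge0.
\]
\end{theorem}

For the \emph{if} part, take $K=\{\X\}$ when $\phi(x^*)=x^*$. Otherwise we may assume by reflection that $\phi(x^*)>x^*$, so that $c>x^*$. Then $x^*$ is stable in $[\lo,x^*]$ and $c$ is stable in $(x^*,\hi]$. By Lemma~\ref{l1}, these two intervals implement $x^*$.

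For the \emph{only if} part, with $\phi(x^*)\ge x^*$, we let $c$ be the supremum of the actions $b$ that are played in some subgame and satisfy $\phi(b)\ge b$. Continuity gives $\phi(c)\ge c$, and the intervals containing points just above $c$ give the reverse inequality.

\section{Beyond Simple Commitment Structures}

\subsection{Commitment Structures Made of Intervals}\label{S2}

When intervals may overlap, a pair of actions takes over the role of $c$.

\begin{theorem}[BHV]\label{t2}
An action $x^*$ is I-plausible if and only if there are actions $x',x''$ with $U(x'),U(x'')\le U(x^*)$ and
\[
\phi(x')\le x'\le x''\le\phi(x'').
\]
In particular, if $x^*$ is I-plausible, so is every $x$ with $U(x)\ge U(x^*)$.
\end{theorem}

For the \emph{if} part, the intervals $\{x^*\}$, $[\lo,x'']$ and $[x',\hi]$ cover $\X$. By Lemma~\ref{l2}, the actions $x^*$, $x''$ and $x'$ are stable in them, respectively, so Lemma~\ref{l1} applies. The \emph{only if} part is proved in Appendix~\ref{A2}.

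\subsection{Arbitrary Commitment Structures}\label{S3}

For the last theorem, BHV impose three conditions:
\begin{description}
\item[(RC1)] there is exactly one Cournot outcome $(x^C,y^C)$, and it is interior;
\item[(RC2)] $u$ and $v$ are both strictly increasing, or both strictly decreasing, in their second arguments;
\item[(RC3)] $u$ and $v$ are both strictly supermodular, or both strictly submodular.
\end{description}
In their shorthand, which presumes no differentiability, $u_2u_{12}>0$ denotes the cases ``increasing and supermodular'' and ``decreasing and submodular,'' and $u_2u_{12}<0$ denotes the other two.

The set $\{z:w(z,x)\ge U(x)\}$ is a closed interval that contains $\phi(x)$ and has $x$ as an endpoint. Let $\gamma(x)$ be its other endpoint, so that $\gamma(x^C)=x^C$. Define
\[
\mathcal S:=\begin{cases}
\{x: x\le\gamma(x)\le x^C\}&\text{if }u_2u_{12}>0,\\
\{x: x^C\le\gamma(x)\le x\}&\text{if }u_2u_{12}<0.
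\end{cases}
\]

\begin{theorem}[BHV]\label{t3}
Under (RC1)--(RC3), an action $x^*$ is plausible if and only if
\[
U(x^*)\ge\min_{x\in\mathcal S}U\big(\gamma(x)\big).
\]
\end{theorem}

We first record what the conditions provide. By (RC3), $R_F$ is non-decreasing in the supermodular case and non-increasing in the submodular case.\footnote{Let $x<x'$, $y=R_F(x)$ and $y'=R_F(x')$. Optimality gives $v(y,x)+v(y',x')\ge v(y',x)+v(y,x')$. This excludes $y>y'$ under strict supermodularity, and $y<y'$ under strict submodularity.} So if $u_2u_{12}>0$, then
\begin{equation}\label{mon}
w(z,x)\text{ is non-decreasing in $x$, for every $z$.}
\end{equation}
If $u_2u_{12}<0$, it is non-increasing. Reflection reverses this monotonicity and exchanges the two formulas for $\mathcal S$. We may therefore assume \eqref{mon} and use the first formula; (RC2) and (RC3) play no further role.

Since $\phi(\lo)\ge\lo$ and $\phi$ has no fixed point below $x^C$, we have $\gamma(x)\ge\phi(x)>x$ for all $x<x^C$. For $x\le x^C$, strict quasi-concavity gives
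\begin{equation}\label{gam}
w(z,x)>U(x)\ \text{ if }x<z<\gamma(x),\qquad
w(z,x)<U(x)\ \text{ if }z>\gamma(x).
\end{equation}
These inequalities are strict, so $\gamma$ is continuous on $[\lo,x^C]$.\footnote{Let $x_n\to x$ in $[\lo,x^C]$. If $z>\gamma(x)$, then eventually $z>x_n$ and $w(z,x_n)<U(x_n)$, so $\gamma(x_n)<z$. If $x<z<\gamma(x)$, then eventually $w(z,x_n)>U(x_n)$, so $\gamma(x_n)\ge z$. Together with $\gamma(x_n)\ge x_n$, this gives $\gamma(x_n)\to\gamma(x)$.} Hence $\mathcal S$, which contains $x^C$, is compact, and the minimum in the theorem exists.

For the \emph{if} part, let $a\in\mathcal S$ and $g:=\gamma(a)$ satisfy $U(g)\le U(x^*)$. Take
\[
K=\big\{\,\{x^*\},\ [\lo,g],\ \{a\}\cup(g,\hi]\,\big\}.
\]
The action $x^*$ is stable in the first set. The action $g$ is stable in the second, because $g\le x^C$ implies $\phi(g)\ge g$. The action $a$ is stable in the third, by \eqref{gam}. By the definition of $\gamma$ and \eqref{mon},
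\[
U(a)\le w(g,a)\le w(g,g)=U(g)\le U(x^*).
\]
So $K$ implements $x^*$, by Lemma~\ref{l1}.\footnote{The May 2024 version of BHV states the theorem for partitions of $\X$, and that form follows too. Send $x^*$ and $a$ to themselves, every other $z\le g$ to $g$, and every other $z>g$ to $a$. The fibers of this map partition $\X$, and each of $x^*$, $g$ and $a$ is stable in its own fiber.}

The \emph{only if} part follows the example in the introduction, with the least value of $\gamma$ on $[\lo,x^C]$ in place of $5/18$. It is proved in Appendix~\ref{A3}.

\section{Conclusion}

Each of BHV's characterizations comes from choosing one extremal action and examining the sets that contain its neighbors. With intervals, that action is the supremum of the played actions that the leader does not wish to lower. With arbitrary sets, under (RC1)--(RC3) and up to reflection, it is the least value of $\gamma$ on $[\lo,x^C]$.

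\appendix

\section{Appendix of Section \ref{S1}}\label{A1}

\begin{proof}[Proof of Lemma \ref{l2}]
If the product is positive for some $z\in A$, a small step from $b$ toward $z$ stays in $A$ and raises $w(\cdot,b)$. If it is never positive, then either $b=\phi(b)$ or every move from $b$ within $A$ leads away from $\phi(b)$. In both cases $b$ is stable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}, only if]
Let $K$ be a partition into intervals, and fix an equilibrium of $G(K)$ in which $x^*$ is played. By reflection, assume $\phi(x^*)\ge x^*$. Let $B$ be the set of actions that the leader plays in the second-period subgames, and let $b_z\in B$ be the one she plays in the interval containing $z$. Put
\begin{equation}\label{sup}
c:=\sup\{b\in B:\phi(b)\ge b\}.
\end{equation}
Then $c\ge x^*$. As $U\le U(x^*)$ on $B$, continuity gives $U(c)\le U(x^*)$, and it also gives $\phi(c)\ge c$. It remains to show that $\phi(c)\le c$, which is clear if $c=\hi$.

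Otherwise, take any $z>c$. By Lemma~\ref{l2}, $\big(\phi(b_z)-b_z\big)(z-b_z)\le0$. The second factor is positive if $b_z\le c$, and the first is negative if $b_z>c$. Either way,
\begin{equation}\label{key}
\phi(b_z)\le b_z\le z.
\end{equation}
Moreover $b_z\ge c$. If not, $B$ would meet $(b_z,c]$, so the interval containing $z$ would contain two elements of $B$, which is impossible in a partition. Letting $z\downarrow c$, we get $b_z\to c$, and \eqref{key} gives $\phi(c)\le c$.
\end{proof}

\section{Appendix of Subsection \ref{S2}}\label{A2}

\begin{proof}[Proof of Theorem \ref{t2}, only if]
Let $K$ consist of intervals, and fix an equilibrium in which $x^*$ is played. Define $B$, $b_z$ and $c$ as above, using for $b_z$ any member of $K$ that contains $z$. The set in \eqref{sup} contains $b_{\lo}$: trivially if $b_{\lo}=\lo$, and by Lemma~\ref{l2} otherwise. As before, $\phi(c)\ge c$, and $U\le U(x^*)$ on the closure of $B$.

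Take $x''=c$. If $c=\hi$, take $x'=c$ as well. Otherwise, let $x'$ be a subsequential limit of $b_z$ as $z\downarrow c$. Inequality \eqref{key} did not use disjointness, and it gives $\phi(x')\le x'\le c$.
\end{proof}

\section{Appendix of Subsection \ref{S3}}\label{A3}

\begin{proof}[Proof of Theorem \ref{t3}, only if]
Let $a$ minimize $\gamma$ over $[\lo,x^C]$, and put $g:=\gamma(a)$. Then $a\le g\le\gamma(x^C)=x^C$, so $a\in\mathcal S$. Also $g>\lo$, because $x^C>\lo$ and $\gamma(x)>x$ for $x<x^C$. It suffices to show that $U(g)\le U(x^*)$ whenever some $K$ implements $x^*$.

Take any $z<g$. By Lemma~\ref{l1}, applied to a member of $K$ containing $z$, there is an action $b$ with $w(z,b)\le U(b)\le U(x^*)$. We cannot have $b<z$, since then $b<z<g\le\gamma(b)$, and \eqref{gam} would give $w(z,b)>U(b)$. So $b\ge z$, and \eqref{mon} yields
\[
U(z)=w(z,z)\le w(z,b)\le U(b)\le U(x^*).
\]
Letting $z\uparrow g$ gives $U(g)\le U(x^*)$.
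\end{proof}

\end{document}
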